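# The sharp threshold for robust variable selection in ultra-high dimensional linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact constant, how large the non-zero coefficients of a sparse linear regression must be for the true model to be selected when a fraction $\epsilon$ of the observations are arbitrary outliers, leverage points included. The covariates are independent standard normal, the errors have any positive density with a Lipschitz score, and the dimension may be non-polynomial. An influence function calculation suggests that the threshold is a sampling error plus a bias. We prove that it is the *maximum* of three explicit quantities. There is therefore a regime in which order $\sqrt{n\log p}$ outliers cost no efficiency, and a regime in which a finite sample does as well as an infinite one. A selector that does not know the error density attains the threshold in nearly linear time. Both regimes disappear if the outliers may depend on the clean observations.

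**Keywords:** exact support recovery; Huber contamination; leverage points; phase transition; oracle property.

## 1 Introduction

Suppose that data are generated by the linear regression model
$$y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta\in\mathbb R^p$ has a support $S$ of at most $s$ elements, and $\log p$ may grow like a power of $n$. Each row $(x_i,y_i)$ is then replaced by an outlier with probability $\epsilon$. We ask how large $\min_{j\in S}|\beta_j|$ must be for $S$ to be recovered. Throughout,
$$t_k=\sqrt{2\log k/n}.$$

For clean data with normal errors of variance $\sigma^2$, the boundary is $\sigma(t_p+t_s)$. It appears, for sequence and regression models, in Genovese et al. [13], Ji and Jin [18] and Butucea et al. [3]. Ndaoud and Tsybakov [22] give nearly optimal polynomial-time selectors for Gaussian designs, including a median-of-means version that tolerates outliers.

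Work on robust selection has followed two lines. The first proves oracle properties for penalized robust losses under heavy-tailed errors (Fan et al. [11], Loh [20], Pan et al. [23]). Ghosh, Jaenada and Pardo [14] combine the adaptive LASSO with a density power divergence (DPD) loss built from a known error density. They seek a cheap selector that resists both outliers and leverage points at a small cost in efficiency. Their oracle theory concerns uncontaminated data, and they assess robustness through the influence function. The second line treats contamination directly and obtains error rates up to unspecified constants [1, 6, 10, 12].

Neither line tells us what robustness must cost. Rates cannot tell us, because the sum and the maximum of two terms have the same order. To our knowledge, no sharp selection boundary under contamination has been published. Our contributions are as follows.

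- We find the boundary $a^*=\max(a_1,a_2,a_3)$ for general error densities. Here $a_1$ is the clean-data boundary, $a_3$ is the limit imposed by contamination when $n=\infty$, and $a_2$ is a mixed term.
- We show that $a^*=a_1$ when $s$ is at least a fixed power of $p$ and $\epsilon/t_p$ is below a positive constant, so that there is no trade-off between efficiency and robustness. We also show that $a^*=a_3$ whenever $\epsilon\ge t_p$, so that the search over $p$ variables is free.
- We construct a selector that comes within any fixed factor $1+\delta$ of $a^*$ in nearly linear time. It does not use the error density, whereas the lower bound allows the density to be known. Specifying the density, as in [14], thus gains nothing to first order.
- We prove that outliers chosen after inspecting the clean data force a strictly larger threshold, at least $a_1+a_3$.

The maximum arises for the following reason. Among many columns, only a few have an extreme sampling fluctuation, and the source of contamination does not know which. It can reach them only by distorting many columns. The outlying rows then resemble one another on those columns, and can be found and removed.

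We use several existing ideas. Iterative removal of outliers is the filtering method of Diakonikolas et al. [9], and our count of similar rows is the argument behind the Johnson bound [19]. Sample splitting with a pilot estimator is used in [22]. Canonne et al. [4] separate data-independent from data-dependent outliers in mean testing. The roles of $a_2$ and $a_3$ resemble those of capacity and symmetrizability for arbitrarily varying channels [7].

Section 2 defines the selector and Section 3 the threshold. Section 4 states the main theorems, Section 5 treats computation, and Section 6 concludes. Proofs are in the Appendix.

## 2 The proposed selection procedure based on residual contingency tables

Put $\tau=t_p+\epsilon$. We work under three assumptions.

- **(A1)** The clean rows are independent, with $x_i\sim N(0,I_p)$ independent of $e_i$. The errors have a fixed positive differentiable density $f$ whose score $u=-f'/f$ is Lipschitz.
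- **(A2)** $p\ge n\to\infty$, $s\ge1$ and $s\tau^2\to0$.
- **(A3)** Each row is marked independently with probability $\epsilon$, and the marked rows are replaced by arbitrary values. The marks and these values are independent of the clean sample. The values may depend on $\beta$, on $f$ and on each other.

Assumption (A1) covers normal, logistic, Student and Cauchy errors, and requires neither symmetry nor moments. When $\epsilon=O(t_p)$, which is where all the transitions occur, (A2) says that $s\log p=o(n)$. Assumption (A3) contains Huber's model $(1-\epsilon)P_\beta+\epsilon Q$ [16], where $P_\beta$ is the law of a clean row.

The selector uses $s$, $\epsilon$ and one integer $L\ge4$. Set
$$\eta=3\tau/L,\qquad K=\lceil L^8\log n\rceil .$$
Split the rows into blocks $I_1,I_2$ of size $\lfloor n/L\rfloor$ and a main block $I_3$ of size $N$.

**Step 1: a pilot.** Let $\bar x_i$ be $x_i$ with its entries clipped to $[-4,4]$, and let $H_s$ keep the $s$ entries of largest modulus. With $\Phi$ the normal distribution function, define
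$$G(b)=\frac{\sqrt{\pi/2}}{|I_1|}\sum_{i\in I_1}\bar x_i\operatorname{sgn}(y_i-x_i^Tb),\qquad 
\hat\sigma(b)=\frac{\operatorname{med}_{i\in I_1}|y_i-x_i^Tb|}{\Phi^{-1}(3/4)} .$$
Starting from $b=0$, apply $b\leftarrow H_s(b+\hat\sigma(b)G(b))$ a total of $\lceil\log_2(2+\hat\sigma(0))\rceil$ times. Then put
$$\check\beta_j=b_j+\operatorname*{med}_{i\in I_2}\frac{y_i-x_i^Tb}{x_{ij}},\qquad \tilde\beta_j=\check\beta_j\,1\{|\check\beta_j|>L\tau\},$$
reading a ratio with zero denominator as zero. This combines binary iterative hard thresholding [17] with the median of slopes [21]. The variables still to be decided are $J=\{j:\tilde\beta_j=0\}$.

**Step 2: tables.** Let $r_i=y_i-x_i^T\tilde\beta$. Cut the line into $L$ intervals at the quantiles of $(r_i)_{i\in I_1}$, and let $l_i$ index the interval containing $r_i$. Define $k_{ij}$ likewise from $x_{ij}$ and the standard normal quantiles.

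Let $\mathcal H_L$ be the space of $L\times L$ arrays $z$ with $\sum_kz(k,l)=0$ for every $l$, with inner product $L^{-2}\sum_{k,l}z(k,l)z'(k,l)$. Define
$$\phi_{k,l}(k',l')=L^2\,1\{l'=l\}\big(1\{k'=k\}-1/L\big).$$
Then $\langle\phi_{k,l},z\rangle=z(k,l)$ for $z\in\mathcal H_L$, and $\|\phi_{k,l}\|\le L$. Let $\mathcal C_L$ be the convex hull of the $\phi_{k,l}$; it contains $0$. For $W\subset I_3$, put
$$Z_j(W)=\frac1N\sum_{i\in W}\phi_{k_{ij},l_i},\qquad 
d(z)=\operatorname{dist}\big(z,\ \{z':\|z'\|\le t_p\}\cup\epsilon\,\mathcal C_L\big).\tag{2}$$

The two sets in (2) are two explanations of an association between a covariate and the residual. The first is chance: $N\|Z_j(I_3)\|^2$ is a Pearson statistic, compared with about $2\log p$. The second is contamination: $Z_j\in\epsilon\mathcal C_L$ means that deleting at most $\epsilon N$ counts makes the table uniform in $k$ for every $l$. This is a version of the mixture index of fit of Rudas et al. [25]. We take the union of the two sets, where a bias-plus-error bound would take their sum.

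**Step 3: filtering.** A *pattern* is a set $T$ of $K$ columns together with values $\omega\in\{1,\dots,L\}^T$. Row $i$ *matches* it if $k_{ij}=\omega_j$ for at least $(L^{-1}+L^{-4})K$ indices $j\in T$. Call column $j$ *doubtful* for $W$ if $4\eta\le d(Z_j(W))\le14\eta$.

A *run* on a set $J'\subset J$ starts from $W=I_3$ and repeats the following at most $L^4$ times.

1. If $J'$ has fewer than $K$ doubtful columns, stop.
2. Otherwise let $T$ be the first $K$ of them. Among the patterns $(k_{ij})_{j\in T}$, $i\in W$, take the first one matched by the largest number of rows of $W$. Delete those rows from $W$.

**Step 4: selection.** Let $W_j$ be the result of the run on $J\setminus\{j\}$. The selected model is
$$\hat S=\operatorname{supp}(\tilde\beta)\cup\{j\in J:\ d(Z_j(W_j))>9\eta\}.$$

## 3 Robustness: the critical signal strength

Let $\xi\sim N(0,1)$ and $e\sim f$ be independent, and let $\|\cdot\|$ also denote the $L^2$ norm of functions of $(\xi,e)$. The score for one coefficient is $\Lambda=\xi u(e)$. Put
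$$\mathcal I=E\Lambda^2,\qquad \mathcal J=E|\Lambda|=\sqrt{2/\pi}\int|f'| .$$
The associations that a unit mass of outliers can create form the convex set
$$\mathcal C=\{q-E(q\mid e):\ q\in L^2,\ q\ge0,\ Eq=1\}.$$
If $g\in\mathcal C$, and $\psi$ is bounded with $E(\psi\mid e)=0$, then
$$|Eg\psi|=|Eq\psi|\le\|\psi\|_\infty.\tag{3}$$

Let $D(b)=\inf_{g\in\mathcal C}\|b\Lambda+\epsilon g\|$. This function is convex and vanishes at $0$. It is even, because $\mathcal C$ is invariant under $\xi\mapsto-\xi$. By (3) with $\psi=\operatorname{sgn}\Lambda$, it satisfies $D(b)\ge|b|\mathcal J-\epsilon$. Hence the equation $D(a)=t_p$ has exactly one positive root. Define
$$a_1=\frac{t_p+t_s}{\sqrt{\mathcal I}},\qquad D(a_2)=t_p,\qquad a_3=\frac{2\epsilon}{\mathcal J},\qquad a^*=\max(a_1,a_2,a_3).$$

Below $a_1$, chance alone confuses a relevant variable with an irrelevant one. Below $a_2$, contamination hides a relevant variable among the chance associations. Below $a_3$, two different models have a common contaminated law. For normal errors, $a_1=\sigma(t_p+t_s)$ and $a_3=\pi\sigma\epsilon$.

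**Proposition 3.1.** *Assume (A1).*

*(a) For each $\vartheta>0$ there is $r>0$ such that $a^*=a_1$ whenever $s\ge p^\vartheta$ and $\epsilon\le rt_p$.*

*(b) If $\epsilon\ge t_p$, then $a^*=a_3$.*

*(c) If $\log s=o(\log p)$ and $\epsilon/t_p$ is a sufficiently small positive constant, then $\liminf a_2/\max(a_1,a_3)>1$.*

*(d) For $c>0$, let $\psi_c=\max\{\Lambda-m_c(e),-c\}$, with $m_c(e)\geq 0$ chosen so that $E(\psi_c\mid e)=0$. If $\epsilon=t_p\,Em_c/\|\psi_c\|$, then $a_2=t_p/\|\psi_c\|$.*

Thus all three phases occur. The score that governs the mixed phase is clipped on one side only.

**Remark 3.2 (Connection with penalized DPD estimators).** The influence function of the zero coefficients vanishes for the estimators of [14]. This holds at each fixed contamination point and does not give uniform protection. Take a known scale, a deterministic $\lambda$, a bounded loss derivative $\psi$ and a bounded weight function $w$, such as the SCAD weights. A stationary point with support $S$ must satisfy $|n^{-1}\sum_i\psi(r_i)x_{ij}|\le\lambda\sup w$ for $j\notin S$, where $r_i$ are its residuals. One row with $\psi(y_i)\ne0$, whose only non-zero covariate is a sufficiently large $x_{ij}$, violates this condition.

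## 4 Oracle consistency

Let $\mathcal B(a)$ be the set of vectors with at most $s$ non-zero entries, all of modulus at least $a$. For a selector $\tilde S$, write
$$\mathcal R(\tilde S,a)=\sup P(\tilde S\ne S),$$
where the supremum is over $\beta\in\mathcal B(a)$ and all contaminations allowed by (A3).

### 4.1 Outliers independent of the clean sample

**Theorem 4.1.** *Assume (A1)–(A3). For every $\delta>0$ there is $L_0=L_0(f,\delta)$ such that, for each fixed $L\ge L_0$,*
$$\mathcal R\big(\hat S,(1+\delta)a^*\big)\to0 .$$

**Theorem 4.2.** *Assume (A1)–(A3). For every $\delta\in(0,1)$,*
$$\liminf\ \inf_{\tilde S}\mathcal R\big(\tilde S,(1-\delta)a^*\big)\ge\tfrac12 .$$
*The infimum includes selectors that know $f$, $s$, $\epsilon$ and the signal strength. The bound holds already in Huber's model.*

On the event $\hat S=S$, refitting on $\hat S$ is the same as fitting on $S$. This gives the oracle property under contamination.

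**Corollary 4.3.** *Under the conditions of Theorem 4.1, refit any estimator, such as the minimum DPD estimator, on the columns $\hat S$. With probability tending to one, uniformly over $\mathcal B((1+\delta)a^*)$ and over the contamination, it equals the oracle estimator fitted on $S$.*

### 4.2 Outliers that depend on the clean sample

A test of $\beta_j=0$ based on one bounded score $\psi$ must allow for a fluctuation and a bias under each hypothesis. This suggests the threshold
$$a^\dagger=\min_{\psi:\,E\psi\Lambda>0}\frac{(t_p+t_s)\|\psi\|+2\epsilon\|\psi\|_\infty}{E\psi\Lambda}.$$
The minimizer is the symmetrically clipped score of classical robustness theory [15, 24]. Since $E\psi\Lambda\le\min(\|\psi\|\sqrt{\mathcal I},\|\psi\|_\infty\mathcal J)$, we have $a^\dagger\ge a_1+a_3$. Inequality (5) below gives $a^\dagger\ge a_2+a_3/2$. Theorem 4.1 therefore improves on the classical calculation. The next result shows that the improvement needs the independence in (A3).

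**Theorem 4.4.** *Assume (A1), (A2) and $\epsilon/t_p\to r\in(0,\infty)$. Let the marks be as in (A3), but allow the replacement values to depend on the unmarked rows. Then, for every $\delta\in(0,1)$, every selector has worst-case error probability at least $\frac12-o(1)$ over $\mathcal B((1-\delta)a^\dagger)$.*

## 5 Computational algorithm

Step 4 appears to need one run for each column. However, if $j$ belongs to none of the sets $T$ used in the run on $J$, then the run on $J\setminus\{j\}$ is identical to that run.

**Algorithm 1.**

1. Compute $\tilde\beta$ and the indices $k_{ij}$ and $l_i$.
2. Perform the run on $J$.
3. For each of the at most $KL^4$ columns $j$ used in that run, perform the run on $J\setminus\{j\}$.
4. Output $\hat S$.

There are at most $KL^4+1$ distinct runs. One round costs $O(np+n^2K)$ arithmetic operations, since evaluating $d$ is a problem of fixed dimension. Each pilot iteration costs $O(np)$. For fixed $L$, and with probability tending to one, the total cost is
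$$O\big(np\,[\log^2n+\log(2+\|\beta\|_2)]\big).$$

## 6 Conclusions

For independent Gaussian covariates, $a^*$ is the exact first-order signal strength needed for variable selection in the presence of outliers and leverage points. Neither fast computation nor ignorance of the error density raises it.

The results are asymptotic, and the constants in the filter were chosen for the proof rather than for practical use. We have not treated correlated designs. We have also not shown that the lower bound $a^\dagger$ for data-dependent outliers is attained.

## Appendix A. Proof of the theorems

Let $M$ be the Lipschitz constant of $u$. Then
$$\log\frac{f(e-w)}{f(e)}=wu(e)-R(e,w),\qquad R(e,w)=\int_0^w\{u(e)-u(e-t)\}\,dt,\tag{4}$$
and $|R(e,w)|\le Mw^2/2$. Exponentiating and integrating gives $E\exp(wu(e))\le\exp(Mw^2/2)$. So $u(e)$ is sub-Gaussian, $\Lambda$ is sub-exponential, and $0<\mathcal J\le\sqrt{\mathcal I}<\infty$. Integration by parts gives $Eu'(e)=\mathcal I$. Since $f'$ is integrable, $f$ is bounded and uniformly continuous. Changing one coefficient by $b$ changes $P_\beta$ by at most $|b|\mathcal J/2$ in total variation.

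### A.1 Proof of Proposition 3.1

By (3), every bounded $\psi$ with $E(\psi\mid e)=0$ and $E\psi\Lambda>0$ satisfies
$$a_2\le\frac{t_p\|\psi\|+\epsilon\|\psi\|_\infty}{E\psi\Lambda}.\tag{5}$$

(a) Take $\psi$ to be $\Lambda$ clipped symmetrically at a high level. Then (5) gives $a_2\le(1+o(1))t_p/\sqrt{\mathcal I}$ as $\epsilon/t_p\to0$. Also $a_3/t_p\to0$, while $a_1\ge(1+\sqrt\vartheta)t_p/\sqrt{\mathcal I}$.

(b) Taking $\psi=\operatorname{sgn}\Lambda$ gives $a_2\le(t_p+\epsilon)/\mathcal J\le a_3$. Also $a_1\le2t_p/\sqrt{\mathcal I}\le a_3$.

(c) The set $\mathcal C$ contains $-w\operatorname{sgn}\Lambda$ for $0\le w\le1$. Hence $D(a)<a\sqrt{\mathcal I}$ for $a>0$, and $a_2>t_p/\sqrt{\mathcal I}$. The ratio $a_2/t_p$ depends only on $\epsilon/t_p$. Meanwhile $a_1\sim t_p/\sqrt{\mathcal I}$, and $a_3<t_p/\sqrt{\mathcal I}$ for small $\epsilon/t_p$.

(d) Write $\psi_c=\Lambda-m_c+q$ with $q=(m_c-c-\Lambda)_+$, so that $E(q\mid e)=m_c$. We have $q\in L^2$, because $m_c\le c+u^2/c$. Thus $g=(q-m_c)/Em_c$ belongs to $\mathcal C$. For $a=t_p/\|\psi_c\|$ we get $a\Lambda+\epsilon g=a\psi_c$. Every $g'\in\mathcal C$ satisfies $Eg'\psi_c\ge-c=Eg\psi_c$. So $a\psi_c$ is the point of least norm in $a\Lambda+\epsilon\mathcal C$, and $D(a)=t_p$. ∎

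### A.2 Proof of Theorem 4.1

Fix an arbitrary sequence of vectors $\beta\in\mathcal B((1+\delta)a^*)$ and of contaminations. We write "whp" for "with probability tending to one". Asymptotic notation may depend on $f$ and $L$. In each block the fraction of outliers is $\epsilon+o_P(\tau)$.

**Lemma A.1.** *For $L$ large enough depending on $f$, whp $\operatorname{supp}\tilde\beta\subset S$ and $\|\tilde\beta-\beta\|_\infty\le2L\tau$. The residual cut points converge in probability to the corresponding quantiles of $f$.*

*Proof.* Let $\|v\|_{(2s)}$ be the Euclidean norm of the $2s$ entries of $v$ of largest modulus. For an $s$-sparse $b$, put $\Delta=\beta-b$ and $\bar G(b)=\sqrt{\pi/2}\,E[\bar x\operatorname{sgn}(x^T\Delta+e)]$. We claim that
$$\sup_b\|G(b)-\bar G(b)\|_{(2s)}=O_P(\sqrt s\,\tau)=o_P(1).$$

The outliers contribute $O_P(\sqrt s\,\tau)$, because the summands have bounded entries. For the clean rows, symmetrize, and use a $\frac12$-net of the $2s$-sparse unit vectors $v$ with at most $(5p)^{2s}$ elements. Given the data, the vector of signs takes $\exp(O(s\log p))$ values as $b$ varies. Bernstein's inequality gives $E\max_v\sum_i(v^T\bar x_i)^2=O(n)$ over the net. The maximal inequality for Rademacher sums then bounds the expected supremum by $O(\sqrt{s\log p/n})$, which proves the claim.

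The same count of sign vectors shows that the empirical distribution function of $y_i-x_i^Tb$, $i\in I_1$, is within $o_P(1)$ of the distribution function of $x^T\Delta+e$, uniformly in $b$.

The coordinates of $x-\bar x$ are orthogonal, with $L^2$ norms below $0.005$. By Bessel's inequality, $\bar G(b)$ is within $0.01$ of
$$\sqrt{\pi/2}\;E[\xi\operatorname{sgn}(\|\Delta\|_2\xi+e)]\;\Delta/\|\Delta\|_2 .$$
The scalar factor tends to $1$ as $\|\Delta\|_2\to\infty$. So there is $C_0=C_0(f)$ such that, whp, all $b$ with $\|\Delta\|_2\ge C_0$ satisfy
$$\big\|G(b)-\Delta/\|\Delta\|_2\big\|_{(2s)}\le0.03,\qquad 0.95\le\hat\sigma(b)/\|\Delta\|_2\le1.05 .$$
For the remaining $b$, both $\hat\sigma(b)$ and $\|G(b)\|_{(2s)}$ are bounded by a constant depending only on $f$.

Since $\|H_s(z)-\beta\|_2\le2\|z-\beta\|_{(2s)}$, one iteration replaces $\|\Delta\|_2$ by at most $\max(\|\Delta\|_2/2,C_1)$, where $C_1=C_1(f)\ge\max(C_0,2)$. The final iterate therefore has $\|\Delta\|_2\le C_1$.

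For a clean row of $I_2$, the $j$th ratio is $\Delta_j+e'/x_j$, where $e'=e+\sum_{k\ne j}x_k\Delta_k$ is independent of $x_j$. The density of $e'$ is bounded below on $[-1,1]$ by a positive constant depending only on $f$, and $e'/x_j$ is symmetric. Hence $P(\pm e'/x_j>t)\le\frac12-c_ft$ for $0\le t\le1$.

By Hoeffding's inequality, whp for all $j$, the fraction of ratios above $\Delta_j+L\tau$ is at most
$$\tfrac12-c_fL\tau+\sqrt L\,t_p+2\tau ,$$
and likewise below $\Delta_j-L\tau$. This is less than $\frac12$ for large $L$. Thus $\|\check\beta-\beta\|_\infty\le L\tau$, which gives the first assertion. It follows that $\|\tilde\beta-\beta\|_2\le2L\sqrt s\,\tau\to0$. The uniform convergence of the distribution functions gives the second assertion. ∎

From now on we condition on the marks, the outlier values and the rows of $I_1\cup I_2$. We may assume that the conclusions of Lemma A.1 hold with deterministic $o(1)$ terms. We may also assume that $I_3$ contains $m\le(\epsilon+o(\tau))N\le2\tau N$ outliers. By (A3), the clean rows of $I_3$ remain independent with law $P_\beta$.

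Put $\Delta=\beta-\tilde\beta$. Then $\|\Delta\|_2\to0$, and $\Delta_j=\beta_j=O(\tau)$ for $j\in J$.

Identify an array in $\mathcal H_L$ with the function of $(\xi,e)$ that is constant on products of quantile intervals. This is an isometry into $L^2$, and it maps $\mathcal C_L$ into $\mathcal C$. Let $\Lambda_L\in\mathcal H_L$ be the array of cell averages of $\Lambda$. Then $\|\Lambda_L-\Lambda\|\to0$ as $L\to\infty$.

**Lemma A.2.** *For $L\ge L_0(f,\delta)$, we have $d(b\Lambda_L+z)\ge20\eta$ whenever $|b|\ge(1+\delta)a^*$ and $z\in\mathcal H_L$ satisfies either $\|z\|\le t_s$ or $z\in\epsilon\mathcal C_L$.*

*Proof.* Put $\delta'=\delta/(1+\delta)$. Let $z'$ lie in one of the two sets in (2). We bound $\|b\Lambda+z-z'\|$ from below in three cases.

- If both $z$ and $z'$ lie in their balls, the norm is at least $|b|\sqrt{\mathcal I}-t_s-t_p\ge\delta'|b|\sqrt{\mathcal I}$.
- If both lie in $\epsilon\mathcal C_L$, apply (3) with $\psi=\operatorname{sgn}\Lambda$. The norm is at least $|b|\mathcal J-2\epsilon\ge\delta'|b|\mathcal J$.
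- In the mixed cases, the norm is at least $D(b)-t_p$, since $D$ is even and $t_s\le t_p$. Convexity gives $D(b)\ge(1+\delta)t_p$, and $|b|\ge a_3$ gives $D(b)\ge|b|\mathcal J/2$. So the norm is at least $\delta'D(b)\ge\delta'|b|\mathcal J/2$.

If $\|\Lambda_L-\Lambda\|\le\delta'\mathcal J/4$, it follows that $d(b\Lambda_L+z)\ge\delta'|b|\mathcal J/4$. Since $|b|\ge a^*\ge\tau/(2\sqrt{\mathcal I})$, this exceeds $20\eta=60\tau/L$ for large $L$. ∎

For $j\in J$, write the contribution of all the clean rows of $I_3$ as
$$\frac1N\sum_{i\ \mathrm{clean}}\phi_{k_{ij},l_i}=\beta_j\Lambda_L+B_j .$$
Let $\mathcal G_j$ be generated by the residuals of these rows and by all their covariates except the $j$th.

**Lemma A.3.** *There are events $E_j\in\mathcal G_j$ with $\sum_{j\in J}P(E_j^c)\to0$ and the following property. For any constant $C$, uniformly over $j\in J$, outcomes in $E_j$, $0\le\rho\le C\tau$ and $\|z\|\le C\tau$,*
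$$P(\|B_j\|\ge\rho\mid\mathcal G_j)\le\exp\{-N\rho^2/2+o(N\tau^2)\},\tag{6}$$
$$P(\|B_j-z\|\le\eta\mid\mathcal G_j)\ge\exp\{-N\|z\|^2/2-o(N\tau^2)\}.\tag{7}$$

*Proof.* Write $\varphi_i=\phi_{k_{ij},l_i}$. A clean residual is $\beta_jx_j+e'$, with $e'$ independent of $x_j$. The density of $e'$ converges uniformly to $f$, because $\|\Delta\|_2\to0$. Let $c_l$ be the $l/L$ quantile of $f$, and set $f(\pm\infty)=0$. By dominated convergence,
$$P(l_i=l\mid x_{ij})=\text{const}+\beta_jx_{ij}\{f(c_{l-1})-f(c_l)\}+o(\tau)\quad\text{in }L^1 .$$
Since $f(c_{l-1})-f(c_l)=\int_{c_{l-1}}^{c_l}uf$, we get $E\varphi_i=\beta_j\Lambda_L+o(\tau)$. The cell $(k_{ij},l_i)$ is asymptotically uniform, so the covariance of $\varphi_i$ tends to the identity of $\mathcal H_L$.

Let $\nu_i$ be the total variation distance between $N(0,1)$ and the law of $x_{ij}$ given $\mathcal G_j$. Setting $\beta_j$ to zero would make $x_{ij}$ independent of the residual and the other covariates. It would change the law of the row by at most $|\beta_j|\mathcal J/2$. Hence $E\nu_i\le|\beta_j|\mathcal J=O(\tau)$.

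The vectors $E(\varphi_i\mid\mathcal G_j)$ are independent and identically distributed, with norm at most $2L\nu_i$, so their second moment is $O(\tau)$. By Bernstein's inequality, their average is within $\tau^{5/4}$ of its mean, except with probability $O(\exp(-cN\tau^{3/2}))$ for some $c>0$.

The conditional covariances of the $\varphi_i$ are likewise independent and bounded, and their mean tends to the identity. By Hoeffding's inequality, their average is within $\tau^{1/2}$ of its mean, except with probability $O(\exp(-cN\tau))$.

Let $E_j$ be the event that both bounds hold. Since $N\tau^2\ge\log p$ and $\tau\to0$, we have $\sum_jP(E_j^c)\to0$.

Given $\mathcal G_j$, the $\varphi_i$ are independent and bounded, and there are $(1-o(1))N$ of them. On $E_j$, a second-order expansion gives, for each $\psi\in\mathcal H_L$,
$$\frac1{N\tau^2}\log E\big[\exp(N\tau\langle\psi,B_j\rangle)\mid\mathcal G_j\big]\to\frac{\|\psi\|^2}2 .$$
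Apply the Gärtner–Ellis theorem [8, Theorem 2.3.6] along any sequence of indices $j$ and outcomes in $E_j$. It shows that $B_j/\tau$ satisfies the large deviation upper bound for closed sets and lower bound for open sets, with speed $N\tau^2$ and rate $\|\cdot\|^2/2$. The uniform statements (6) and (7) follow by passing to subsequences along which $\rho/\tau$ and $z/\tau$ converge. ∎

A *filter* $F$ is a list of at most $L^4$ patterns. There are $\exp(O(\log^2p))$ filters. Let $W(F)$ be the set of rows of $I_3$ that match none of the patterns in $F$, and put
$$O_j(F)=\frac1N\sum_{\text{outliers }i\in W(F)}\phi_{k_{ij},l_i},\qquad\mu_j(F)=\beta_j\Lambda_L+O_j(F).$$
For fixed $F$, these vectors are non-random. The vector $O_j(F)$ lies in $(m/N)\mathcal C_L$, hence within $o(\tau)$ of $\epsilon\mathcal C_L$. By Lemma A.2, for large $n$,
$$d(\mu_j(F))\le\eta\ \text{ if }\beta_j=0,\qquad d(\mu_j(F))\ge19\eta\ \text{ if }\beta_j\ne0 .\tag{8}$$

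**Lemma A.4.** *Whp, for all filters $F$ and all $j\in J$,*
$$\|Z_j(W(F))-\mu_j(F)-B_j\|\le\eta,\tag{9}$$
*and the run on any $J'\subset J$ ends with fewer than $K$ doubtful columns in $J'$.*

*Proof.* By Hoeffding's inequality, a clean row matches a given pattern with probability at most $\exp(-2K/L^8)\le n^{-1}\exp(-K/L^8)$. Put $m_0=\lceil2L^8\log(pL)\rceil$. The probability that some pattern is matched by $m_0$ clean rows is at most
$$(pL)^K\exp(-Km_0/L^8)\to0 .$$
So whp each filter deletes at most $L^4m_0=o(N\tau)$ clean rows. This proves (9).

For $k\in\{s,p\}$ we have $t_k+\eta\ge\sqrt{2\log k/N}+\tau/L$. By (6) and a union bound, whp $\|B_j\|\le t_p+\eta$ for all $j\in J$, and $\|B_j\|\le t_s+\eta$ for all $j\in J\cap S$. By Lemma A.2, $d(\beta_j\Lambda_L+B_j)$ is then at most $\eta$ if $\beta_j=0$, and at least $19\eta$ otherwise. Since $d$ is 1-Lipschitz, (9) shows that every doubtful column has $\|O_j(F)\|\ge2\eta$.

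Suppose that $T$ consists of $K$ doubtful columns. Let $A_{ii'}$ be the fraction of $j\in T$ with $k_{ij}=k_{i'j}$. Summing over outliers $i,i'\in W(F)$,
$$\frac{36\tau^2}{L^2}\le\frac1K\sum_{j\in T}\|O_j(F)\|^2\le\frac{L^2}{N^2}\sum_{i,i'}\Big(A_{ii'}-\frac1L\Big)_+ .$$
There are at most $2\tau N$ outliers, so some $i$ has $\sum_{i'}(A_{ii'}-1/L)_+\ge18\tau N/L^4$. The rows that do not match the pattern of $i$ contribute at most $2\tau N/L^4$ to this sum. Hence at least $16\tau N/L^4$ rows match it.

The round therefore deletes at least this many rows, and fewer than $m_0$ of them are clean. For large $n$, it deletes at least $4\tau N/L^4$ outliers. This can happen at most $L^4/2$ times, so the run stops before reaching its cap. ∎

**Proof of the theorem.** Let $\mathcal A_j=\{z:d(z)\ge8\eta\}$ if $\beta_j=0$, and $\mathcal A_j=\{z:d(z)\le10\eta\}$ otherwise. Define the events
$$U_j(F)=\{\mu_j(F)+B_j\in\mathcal A_j\},\qquad V_j(F)=\{5\eta\le d(\mu_j(F)+B_j)\le13\eta\}.$$
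Let $F_j$ be the filter produced by the run on $J\setminus\{j\}$; it is $\mathcal G_j$-measurable. Under (9), a wrong decision about $j$ implies $U_j(F_j)$, and $V_j(F)$ implies that $j$ is doubtful for $W(F)$.

*A column is much more likely to be doubtful than to be misclassified.* Let $\rho=O(\tau)$ be the distance from $\mu_j(F)$ to $\mathcal A_j$. Consider the segment from $\mu_j(F)$ to a nearest point of $\mathcal A_j$. By (8), it contains a point $z$ with $d(z)=6\eta$ if $\beta_j=0$, and $d(z)=12\eta$ otherwise. Since $d$ is 1-Lipschitz, $\|z-\mu_j(F)\|\le\rho-2\eta$. For the same reason, $d$ lies between $5\eta$ and $13\eta$ on the ball of radius $\eta$ around $z$.

Put $\pi_j(F)=\exp(-N\rho^2/2+N\eta^2)$ and $\kappa=L^{-2}$. We have $(\rho-2\eta)^2\le\rho^2-4\eta^2$ and $\exp(N\eta^2/2)\ge p^\kappa$. For large $n$, (6) and (7) therefore give, on $E_j$ and for all $F$,
$$P(U_j(F)\mid\mathcal G_j)\le p^{-\kappa}\pi_j(F),\qquad P(V_j(F)\mid\mathcal G_j)\ge p^{\kappa}\pi_j(F).\tag{10}$$

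*The runs stop only at filters for which errors are unlikely.* Let $\mathfrak F$ be the non-random family of filters with $\sum_{j\in J}\pi_j(F)\le1$. Let $\mathcal F_j$ be generated by the clean residuals and the first $j$ covariates. Then $\mathcal F_{j-1}\subset\mathcal G_j$ and $V_j(F)\in\mathcal F_j$.

By Markov's inequality, the event
$$E'=\{P(E_j\mid\mathcal F_{j-1})\ge\tfrac12\text{ for all }j\in J\}$$
has probability at least $1-2\sum_jP(E_j^c)\to1$. If $F\notin\mathfrak F$, then (10) gives $\sum_jP(V_j(F)\mid\mathcal F_{j-1})\ge p^\kappa/2$ on $E'$. The process
$$\exp\sum_{k\in J,\,k\le j}\Big\{\tfrac12P(V_k(F)\mid\mathcal F_{k-1})-1_{V_k(F)}\Big\}$$
is a supermartingale. Therefore
$$P\Big(E',\ \sum_{j\in J}1_{V_j(F)}\le K\Big)\le\exp(K-p^\kappa/4).$$
This bound still tends to zero after summing over all filters. So whp every $F\notin\mathfrak F$ leaves more than $K$ doubtful columns in $J$. By Lemma A.4, each $F_j$ leaves at most $K$. Hence whp all the $F_j$ belong to $\mathfrak F$.

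*Conclusion.* By (10) and the measurability of $F_j$,
$$\sum_{j\in J}P\big(U_j(F_j),\,E_j,\,F_j\in\mathfrak F\big)\le p^{-\kappa}\,E\sum_{j\in J}\pi_j(F_j)1\{F_j\in\mathfrak F\}\le p^{-\kappa}(KL^4+1).$$
The last step uses the fact, shown in Section 5, that the $F_j$ take at most $KL^4+1$ distinct values. The bound tends to zero, so whp every $j\in J$ is classified correctly. Since $\operatorname{supp}\tilde\beta\subset S$, we obtain $\hat S=S$ whp. ∎

### A.3 Proof of Theorem 4.2

We use two elementary facts. First, if $P$ and $P'$ are within $\epsilon$ in total variation, then $(1-\epsilon)\max(P,P')$ has mass at most one. Any probability measure above it is an $\epsilon$-contamination of both laws. This is the usual two-point argument [5].

Second, let $\ell\ge0$ have mean one, and suppose that $(\ell-1)/t\to b$ in $L^2$ with $t\to0$. Then, for $0<\lambda\le1$,
$$E\ell^{1+\lambda}=1+\tfrac12\lambda(1+\lambda)t^2(\|b\|^2+o(1)).\tag{11}$$
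Indeed, $\{(1+z)^{1+\lambda}-1-(1+\lambda)z\}/z^2$ is bounded on $z\ge-1$ and tends to $\lambda(1+\lambda)/2$ at zero. The same conclusion holds when the means are taken under laws whose densities tend uniformly to one.

Put $a=(1-\delta)a^*$, and pass to a subsequence along which one of the three terms is maximal.

*Case $a^*=a_3$.* The laws for $\beta=0$ and $\beta=a1_{\{1\}}$ are within $a\mathcal J/2\le\epsilon$ in total variation. They have a common contamination, so the error probability is at least $\frac12$ under one of them.

*Case $a^*=a_1$.* Take $Q=P_\beta$, and let $\beta=a1_S$ with $S$ uniform among the sets of size $s$. Maximum likelihood is then a Bayes rule. By (4), exchanging $j\in S$ for $k\notin S$ changes the log-likelihood by
$$a\sum_iu(e_i)(x_{ik}-x_{ij})-\sum_iR\big(e_i,a(x_{ik}-x_{ij})\big).$$

The terms $R/a^2$ are uniformly sub-exponential, and their mean tends to $Eu'(e)=\mathcal I$. Since $\log p=o(n)$, Bernstein's inequality shows that the second sum is $na^2(\mathcal I+o_P(1))$, uniformly in $j$ and $k$.

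Given the errors, the sums $\sum_iu(e_i)x_{ij}$, $j\le p$, are independent centred normal variables with variance $n(\mathcal I+o_P(1))$. The largest change in log-likelihood is therefore
$$na\sqrt{\mathcal I}\,\big\{t_p+t_s-a\sqrt{\mathcal I}+o_P(t_p)\big\},$$
which is positive whp. So the Bayes error tends to one.

*Case $a^*=a_2$.* By Proposition 3.1(b), we may assume that $\epsilon/t_p\to r\in[0,1]$ and $a/t_p\to\alpha<\infty$. If $r=0$, then $a_2\le(1+o(1))a_1$ by (5), and the previous case applies with $\delta/2$.

Let $r>0$. Convexity gives $D(a)\le(1-\delta)t_p$. The quantity $D(a)/\epsilon$ is a fixed continuous function of $a/\epsilon$. Hence there is a fixed $q\ge0$ with $Eq=1$ such that
$$b=\alpha\Lambda+r(q-\bar q),\qquad\bar q=E(q\mid e),$$
has $\|b\|<1$. By truncation and renormalization, we may take $q$ bounded.

Let $\ell_a(\xi,e)=f(e-a\xi)/f(e)$. By (4) and dominated convergence, $(\ell_a-1)/a\to\Lambda$ in $L^2$. Let $P^{(j)}$ and $P^{(0)}$ have the respective densities
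$$(1-\epsilon)\ell_a(x_j,y)+\epsilon q(x_j,y)\qquad\text{and}\qquad1-\epsilon+\epsilon\bar q(y)$$
with respect to $P_0$. Then $P^{(j)}$ is a Huber contamination of the model with $\beta=a1_{\{j\}}$. The ratio $\ell$ of the two densities satisfies $(\ell-1)/t_p\to b$ in $L^2$.

Let $\mathcal L_j$ be the corresponding likelihood ratio for $n$ rows. Choose $\lambda\in(0,1]$ and $\gamma$ with $(1+\lambda)\|b\|^2<\gamma<1$. By (11) and Markov's inequality,
$$P^{(j)}(\mathcal L_j>p^\gamma)\le p^{-\lambda\gamma+\lambda(1+\lambda)\|b\|^2+o(1)}\to0 .$$
For any selector, it follows that
$$\frac1p\sum_jP^{(j)}(\tilde S=\{j\})\le o(1)+p^{\gamma-1}\sum_jP^{(0)}(\tilde S=\{j\})\to0 .\qquad∎$$

### A.4 Proof of Theorem 4.4

Pass to a subsequence along which $t_s/t_p$ converges. Let $\Lambda^c$ be $\Lambda$ clipped to $[-c,c]$, where $c$ solves
$$\frac{E(|\Lambda|-c)_+}{\|\Lambda^c\|}=\frac{2\epsilon}{t_p+t_s}.$$
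The left side decreases continuously and strictly from $\infty$ to $0$, so $c$ converges to a positive finite limit. For any bounded $\psi$,
$$E\psi\Lambda\le\|\psi\|\,\|\Lambda^c\|+\|\psi\|_\infty E(|\Lambda|-c)_+,$$
with equality at $\psi=\Lambda^c$. Hence $a^\dagger=(t_p+t_s)/\|\Lambda^c\|$.

Put $a=(1-\delta)a^\dagger$ and $h=\Lambda^c/\|\Lambda^c\|$. Let $P_\beta^{j,\theta}$ have density $1+\theta h(x_j,y-x^T\beta)$ with respect to $P_\beta$. Set $\theta_0=(1-\delta)t_p$ and $\theta_1=-(1-\delta)t_s$, except that $\theta_1=0$ if $t_s/t_p\to0$.

For $|T|=s-1$, $j\notin T$ and $S=T\cup\{j\}$, compare the laws
$$P_{a1_T}^{j,\theta_0}\qquad\text{and}\qquad P_{a1_S}^{j,\theta_1}.$$
Their densities with respect to $P_{a1_T}$ differ by $a(\Lambda-\Lambda^c)+o(t_p)$ in $L^1$. Their total variation distance is thus $(1-\delta+o(1))\epsilon$. So they have a common $\epsilon$-contamination $\bar P_{T,j}$.

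Next we show that tilting a randomly chosen column cannot be detected. This is a soft covering argument in the sense of Wyner [26]. Fix the marks. Given the errors of the unmarked rows, the likelihood ratios $\mathcal L_j=\prod_i\{1+\theta h(x_{ij},e_i)\}$ are independent with mean one.

For independent centred variables and $1\le w\le2$, the von Bahr–Esseen inequality [2] states that $E|\sum X_j|^w\le2\sum E|X_j|^w$. Applied conditionally on the errors, it gives, for a set $A$ of columns,
$$E\Big|\frac1{|A|}\sum_{j\in A}\mathcal L_j-1\Big|^{1+\delta}\le4|A|^{-\delta}E\mathcal L_j^{1+\delta}.$$
If $|\theta|=(1-\delta)t_k$, then (11) gives $E\mathcal L_j^{1+\delta}\le k^{\delta(1+\delta)(1-\delta)^2+o(1)}$. Since $(1+\delta)(1-\delta)^2<1$, the bound tends to zero for $(A,\theta)=(T^c,\theta_0)$. It also tends to zero for $(A,\theta)=(S,\theta_1)$ when $\theta_1\ne0$, because then $s\to\infty$. When $\theta_1=0$, the left side vanishes.

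Now let $\beta$ be either $a1_T$ or $a1_S$, with $T$ or $S$ uniform among sets of its size. The adversary looks at the unmarked rows and draws $j$, from $T^c$ or from $S$ respectively, with probability proportional to $\mathcal L_j$. It fills the marked rows from the contaminating law that turns the tilted law into $\bar P_{T,j}$.

In both experiments, the joint law of $(T,j)$ and the data is within $o(1)$ in total variation of the same law, under which $(T,j)$ is uniform and the rows are independent draws from $\bar P_{T,j}$. The correct model is $T$ in the first experiment and $T\cup\{j\}$ in the second. The two success probabilities therefore sum to at most $1+o(1)$. ∎
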